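\documentclass[onecolumn]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}

\newcommand{\E}{\mathrm{E}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Hel}{\mathrm{Hel}}
\newcommand{\bth}{\boldsymbol\theta}
\newcommand{\bet}{\boldsymbol\eta}
\newcommand{\bde}{\boldsymbol\delta}
\newcommand{\bxi}{\boldsymbol\xi}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\ff}{\mathbf{f}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bY}{\boldsymbol{Y}}
\newcommand{\bZ}{\boldsymbol{Z}}
\newtheorem{theorem}{Theorem}
\newtheorem{property}{Property}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\title{Efficient Universal Steganography of Log-Linear Sources: Capacity below $n^{2/3}$ Parameters and Lattice Hardness above}
\author{Claude}
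\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The problem of hiding a message in a single host of $n$ samples, whose distribution is known only up to $d$ real parameters, is studied for a passive warden who knows those parameters. The samples are independent, take values in a fixed finite alphabet with probabilities bounded away from zero, and follow an arbitrary log-linear model with polynomially bounded features and parameters. Polynomial-time stegosystems are given which hide $k$ uniformly random bits, for $k$ up to a constant multiple of $n$, with total variation detectability at most $\sqrt d\,\min(k,d)/n$ up to logarithmic factors. They use a public seed and no secret key. For $d\le n^{2/3}/\log^6n$ the detectability vanishes, and the embedding rate comes arbitrarily close to the capacity of the known source at the same average distortion. Next, under the short integer solution assumption of lattice cryptography, the detectability bound is shown to be optimum among polynomial-time encoders, up to arbitrarily small powers of $n$, for worst-case binary models with $d=n^\gamma$. For such models the efficiently achievable payload falls abruptly from order $n$ to about $n/\sqrt d$ as $\gamma$ crosses $2/3$. Encoders of unrestricted complexity keep a linear payload whenever $d=o(n/\log n)$, and this order is best possible. Universal compression is efficient throughout that range, so, under the same assumption, its duality with universal steganography does not survive a complexity constraint.
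\end{abstract}

\section{Introduction}
\label{sec:intro}
\IEEEPARstart{A}{steganographic} encoder receives a host signal and turns it into a similar signal which carries a message. A passive warden inspects the result, and should be unable to tell it from an ordinary output of the source. The encoder rarely knows the distribution of that source. In \textit{universal} steganography it knows only a family of candidate distributions, and must be undetectable for every member of the family while seeing nothing but the host.

The guiding idea in this area is the duality between steganography and lossless compression noted by Anderson and Petitcolas~\cite{AP}. Balado and Haughton~\cite{BH} made it concrete for independent and identically distributed (i.i.d.) hosts. In that case the encoder must preserve the histogram, the codewords are the rearrangements of the host, and an adaptive arithmetic decompressor produces them efficiently. Universality is then almost free, both in embedding rate and in computation, just as it is in compression. The authors of~\cite{BH} expected this construction to become the core of methods for real-world signals, while recognizing that it stops being perfect when the i.i.d.\ model is inexact.

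A realistic model has many parameters. Even after decorrelation, the distribution of a coefficient varies with its frequency and its position, and the place of the histogram is taken by a long vector of overlapping statistics. Compression copes easily with this: it fits the $d$ parameters and sends them in $O(d\log n)$ bits. The first question is whether steganography can do likewise: is there an efficient universal encoder which approaches capacity for a general model with many unknown parameters? The second question concerns the duality itself: how many parameters can an efficient encoder tolerate, and is this as many as a compressor can?

We answer both questions for log-linear models of independent samples, under the boundedness conditions in Section~\ref{sec:prelim}. The answers are governed by the quantity
\begin{equation}\label{eq:law}
\frac{\sqrt d\;\min(k,d)}{n},
\end{equation}
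where $k$ is the payload in bits. Polynomial-time encoders achieve detectability~\eqref{eq:law} up to logarithmic factors (Theorems~\ref{th:main} and~\ref{th:short}). Hence only the first $d$ bits have a cost, and capacity can be approached when $d\le n^{2/3}/\log^6n$. Under a standard lattice assumption, no polynomial-time encoder improves on~\eqref{eq:law}, truncated at one, by a power of $n$ for all binary models with $d=n^\gamma$ (Theorem~\ref{th:hard}). Without a complexity constraint the corresponding threshold for a linear payload lies at order $n/\log n$ (Theorem~\ref{th:unbounded}). Between the two thresholds there are thus, under the assumption, sources which are easy to compress and which admit perfect steganography near the entropy rate, but on which no efficient encoder achieves a positive rate undetected.

The paper proceeds as follows. Section~\ref{sec:prelim} fixes the notation and the setting, and Section~\ref{sec:prior} discusses earlier work. Section~\ref{sec:codes} answers the first question, and also obtains a positive rate for Markov random fields with bounded local interactions. Section~\ref{sec:limits} answers the second question. Section~\ref{sec:concl} concludes, and three calculations are deferred to the Appendix.

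\section{Preliminaries}
\label{sec:prelim}
\paragraph{Notation} Vectors are boldface columns, $(\cdot)^t$ is transposition, and $\mathrm I$ is the identity matrix. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\succeq$ for the positive semidefinite order, and $\omega(\bz)$ for the number of nonzero entries of $\bz$. The symbol $\log$ denotes the binary logarithm. The total variation distance is $\TV$, and $\Hel^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. We will use the facts that $\TV\le\Hel$, that $\Hel^2$ is at most the $\chi^2$ divergence, and that $\Hel^2$ is subadditive over product measures.

Throughout, $n$ is large. The letter $c$ denotes positive constants. These, and the bounds implied by $O(\cdot)$ and $o(\cdot)$, depend only on quantities declared to be fixed. An amount is \textit{negligible} if it is eventually below every inverse power of $n$.

\paragraph{Setting} Fix an alphabet $\mathcal V=\{v_1,\ldots,v_q\}$ with $q\ge2$, and an integer $K\ge1$. A \textit{model} of dimension $d$, with $1\le d\le n$, is a list of feature maps $\ff_i:\mathcal V\to\mathbb Q^d$ for $i=1,\ldots,n$. Their entries have magnitude at most $n^K$, and they are normalized by $\ff_i(v_1)=\mathbf 0$. The host $\bX\in\mathcal V^n$ has distribution
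\begin{equation}\label{eq:model}
P_{\bth}(\bx)\propto\exp\big(\bth^t\bh(\bx)\big),\qquad \bh(\bx)\triangleq\sum_{i=1}^n\ff_i(x_i),
\end{equation}
for an unknown parameter in
\[
\mathcal T\triangleq\{\bth\in\mathbb R^d:\ \|\bth\|\le n^K,\ |\bth^t\ff_i(v)|\le K\text{ for all }i,v\}.
\]
No rank, sparsity or randomness condition is placed on the features.

Let $\Phi_i$ be the matrix with columns $\ff_i(v_2),\ldots,\ff_i(v_q)$. Then $\ff_i(v)=\Phi_i\mathbf e(v)$, where $\mathbf e(v_1)=\mathbf 0$ and $\mathbf e(v_2),\ldots,\mathbf e(v_q)$ are the unit vectors of $\mathbb R^{q-1}$. The samples are independent, and $X_i$ has probability mass function (pmf) $p_i=p_{\bet_i}$, where
\[
\bet_i\triangleq\Phi_i^t\bth,\qquad p_{\bet}(v)\triangleq e^{\bet^t\mathbf e(v)-\psi(\bet)},\qquad \psi(\bet)\triangleq\ln\Big(1+\sum_je^{\eta_j}\Big).
\]
On the cube $\|\bet\|_\infty\le K+1$ we have $p_{\bet}(v)\ge c$ and $c\,\mathrm I\preceq\nabla^2\psi\preceq\mathrm I$, and the third derivatives of $\psi$ are bounded. When $\Phi_i=\mathrm I$ the host is i.i.d.\ and $\bh$ is its histogram, less one bin. Another example is a truncated discrete Laplacian whose inverse scale varies across the signal as an unknown combination of $d$ known functions.

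A \textit{stegosystem} with payload $k$ has an encoder, which maps $\bX$ and an independent uniform message in $\{0,1\}^k$ to $\bY\in\mathcal V^n$, and a decoder, which estimates the message from $\bY$. Both may use the model and a shared independent random seed, and the encoder also has private randomness. Neither knows $\bth$. The error probability is $P_e(\bth)$, and $P_e\triangleq\sup_{\bth\in\mathcal T}P_e(\bth)$. The \textit{detectability} is
\[
\Delta\triangleq\sup_{\bth\in\mathcal T}\TV(\text{law of }\bY,\;P_{\bth}).
\]
It is the largest advantage of a warden who knows $\bth$ but not the message. We call the seed \textit{public} when the stated bound on $\Delta$ holds conditionally on each of its values. Our constructions have public seeds, whereas our impossibility results allow the seed to be a secret key. A \textit{polynomial-time} encoder is a single algorithm which receives the model as part of its input.

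\paragraph{Capacity of the known source} Fix a distortion measure $s:\mathcal V^2\to[0,\infty)$ with $s(v,v)=0$, put $s(\bx,\by)=\sum_is(x_i,y_i)$, and fix a slope $\beta\ge0$. For a positive pmf $p$, let $\Gamma(p)$ be the joint pmf with both marginals equal to $p$ which maximizes $H(Y|X)-\beta\,\E\{s(X,Y)\}$. It is unique by strict concavity, positive because entropy has infinite slope at zero, and smooth in $p$ by the implicit function theorem. Let $H_i$ and $D_i$ be the conditional entropy and the mean distortion under $\Gamma(p_i)$, and define
\[
C_{\bth}\triangleq\sum_iH_i,\qquad D_{\bth}\triangleq\sum_iD_i .
\]
When $\beta=0$ we have $C_{\bth}=H(P_{\bth})$.

Even if $\bth$ is known to both parties, a system with vanishing detectability and error and with mean distortion at most $D_{\bth}+o(n)$ has $k\le C_{\bth}+o(n)$. Indeed, Fano's inequality gives $(1-o(1))k-1\le H(\bY|\bX)\le\sum_iH(Y_i|X_i)$. Each $Y_i$ can be given the exact marginal $p_i$ by altering it with probability $o(1)$. Thus $H(Y_i|X_i)-\beta\,\E\{s(X_i,Y_i)\}\le H_i-\beta D_i+o(1)$, and it remains to sum over $i$. For i.i.d.\ hosts, $C_{\bth}/n$ is the passive-warden capacity of Wang and Moulin~\cite{WM} at distortion $D_{\bth}/n$.

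\section{Prior Work and Problem History}
\label{sec:prior}
Universal steganography originates in the work of Cachin~\cite{Cachin}. Ryabko and Ryabko gave perfect schemes for i.i.d.\ sources~\cite{RR1} and for Markov sources of known order~\cite{RR2}, without a distortion constraint. Wang and Moulin~\cite{WM} achieved the distortion-constrained capacity of i.i.d.\ sources with random binning and a secret permutation, and Balado and Haughton~\cite{BH} gave an efficient suboptimal method. All of these rely on the combinatorics of type classes. For general features, finding a second signal with the same value of $\bh$ is a subset sum problem, and there may be no such signal even when $d=1$.

Richer models have mostly been handled heuristically. Sallee~\cite{Sallee} embeds by decompressing with a fitted parametric model. Statistical restoration~\cite{Solanki} sets samples aside in order to repair the statistics disturbed by embedding, and HUGO~\cite{HUGO} minimizes a cost derived from a very large feature vector. These methods do not bound the advantage of a warden who knows the true parameters. The square root law~\cite{FKF} limits the payload of imperfect schemes which make independent changes, but it does not cover general encoders. Complexity barriers are known for sources accessed as black boxes~\cite{DIRR} and for sources without short descriptions~\cite{RR2}. The models in our lower bound are explicit and easy to fit and to sample.

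The closest ideas come from statistics. Barber and Janson~\cite{BJ} resample data conditionally on a randomly perturbed estimator, in order to calibrate tests. Axelrod et al.~\cite{AGHSV} show that about $n/\sqrt d$ artificial samples can be hidden among $n$ true ones in many $d$-parameter families, and obtain matching bounds by placing a prior on the parameter. We use both of their ideas, and Theorem~\ref{th:short} is essentially a steganographic form of their upper bound. The new step on the positive side is to spend this allowance once, on about $d$ samples, and then rewrite the whole host at no further cost. On the negative side, Vafa and Vaikuntanathan~\cite{VV} base the hardness of vector balancing on lattice problems. Their reduction needs the number of vectors to be a large power of the dimension, whereas our threshold concerns $n\le d^{3/2}$, and so we construct a different family of instances.

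Several devices below have antecedents. An auxiliary variable which absorbs changes in a conserved quantity is the ``demon'' of Creutz~\cite{Creutz}, and a balancing walk with an exactly Gaussian state appears in~\cite{LSS}. Conversions of discrete samples into nearly Gaussian ones are used in average-case reductions~\cite{MW,BBH}. Discarding influential rows is a form of outlier removal~\cite{DV}. The ratio $d^{3/2}/n$ also governs Portnoy's likelihood asymptotics~\cite{Portnoy}.

\section{Reservoir Codes as Steganographic Codes}
\label{sec:codes}
The encoder in~\cite{BH} keeps count of the symbols which it has yet to output, and this bookkeeping removes any need to know the source. We will replace the counts by a Gaussian vector, which we call the \textit{reservoir}. We first show that a reservoir permits exact resampling, then extract one from the host, and finally let the message drive the resampling.

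\subsection{Resampling with a reservoir}
\label{sec:sweep}
Let $\Xi$ be a known positive definite $d\times d$ matrix. Suppose for now that the encoder holds a vector $\br$ drawn from $\mathcal N(\bth,\Xi^{-1})$ independently of the host. A \textit{resampling stage} at position $i$ has three steps:
\begin{enumerate}
\item Deposit step: let $\bu\leftarrow\br+\Xi^{-1}\ff_i(x_i)$, and form the pmf
\begin{equation}\label{eq:ptilde}
\tilde p(v)\propto\exp\Big(\bu^t\ff_i(v)-\tfrac12\,\ff_i(v)^t\Xi^{-1}\ff_i(v)\Big).
\end{equation}
\item Transition step: draw $y_i$ from the conditional pmf $\Gamma(\tilde p)(\cdot\,|\,x_i)$, and write it in place of $x_i$.
\item Withdrawal step: let $\br\leftarrow\bu-\Xi^{-1}\ff_i(y_i)$.
\end{enumerate}

\begin{property}[Invariance]\label{pr:inv}
For every $\bth$, a resampling stage preserves the joint law $P_{\bth}\times\mathcal N(\bth,\Xi^{-1})$ of signal and reservoir exactly.
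\end{property}
\begin{IEEEproof}
Write $\ff=\ff_i(v)$. After the deposit step, the joint density of the sample and $\bu$ at $(v,\bu)$ is proportional to
\[
e^{\bth^t\ff-\frac12(\bu-\Xi^{-1}\ff-\bth)^t\Xi(\bu-\Xi^{-1}\ff-\bth)}
=e^{-\frac12(\bu-\bth)^t\Xi(\bu-\bth)}\;e^{\bu^t\ff-\frac12\ff^t\Xi^{-1}\ff}.
\]
So the conditional pmf of the sample given $\bu$ is $\tilde p$, whatever $\bth$ may be. The transition step preserves $\tilde p$, and hence the law of the pair. The pair remains independent of the other entries of the current signal, and the withdrawal step undoes the change of variables.
\end{IEEEproof}

The reservoir is therefore not consumed, and it can serve at all positions in turn. It only has to be precise enough for $\tilde p$ to be close to $p_i$. This takes roughly the information contained in $d$ samples, however long the host is.

\subsection{Filling the reservoir from the host}
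\label{sec:fill}
An estimate of $\bth$ computed from the host is neither Gaussian nor independent of the host. We will correct both defects by sacrificing a few samples. Assume that $d\le n/\log^4n$, and set
\[
\epsilon_0\triangleq n^{-2K-2},\qquad \ell\triangleq\frac{d\log^2n}{n},\qquad \Sigma_{\mathcal A}\triangleq\epsilon_0\mathrm I+\sum_{i\in\mathcal A}\Phi_i\Phi_i^t .
\]
Note that $\ell\le1/\log^2n$ and $\epsilon_0\|\bth\|^2\le n^{-2}$.

\subsubsection{Active positions}
Start with $\mathcal J=\{1,\ldots,n\}$. While some $i\in\mathcal J$ has $\|\Phi_i^t\Sigma_{\mathcal J}^{-1}\Phi_i\|>\ell$, remove it from $\mathcal J$. Each removal multiplies $\det\Sigma_{\mathcal J}$ by $\det(\mathrm I-\Phi_i^t\Sigma_{\mathcal J}^{-1}\Phi_i)\le1-\ell$. The determinant stays between $\epsilon_0^d$ and $n^{O(d)}$, so there are $O(d\log n/\ell)=O(n/\log n)$ removals. From now on $\mathcal J$ is the final set and $\Sigma\triangleq\Sigma_{\mathcal J}$, so that
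\begin{equation}\label{eq:lev}
\|\Phi_i^t\Sigma^{-1}\Phi_i\|\le\ell\qquad(i\in\mathcal J).
\end{equation}
Positions outside $\mathcal J$ will never be modified.

If $\mathcal A$ contains each element of $\mathcal J$ independently with probability $\mu$, then
\begin{equation}\label{eq:chernoff}
\Pr\{\Sigma_{\mathcal A}\not\succeq\tfrac\mu2\Sigma\}\le d\,e^{-\mu/(8\ell)}.
\end{equation}
To see this, recall the matrix Chernoff bound~\cite{Tropp}: a sum of independent positive semidefinite $d\times d$ matrices of norm at most $\ell$, whose mean is $\mu\mathrm I$, has an eigenvalue below $\mu/2$ with probability at most $de^{-\mu/(8\ell)}$. Apply it to the selected matrices $\Sigma^{-1/2}\Phi_i\Phi_i^t\Sigma^{-1/2}$, together with the constant $\mu\epsilon_0\Sigma^{-1}$ split into small pieces.

\subsubsection{Pilot estimate}
Put each element of $\mathcal J$ in a set $\mathcal P$ independently with probability $1/2$. Let $\hat\bth$ minimize the convex function
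\begin{equation}\label{eq:F}
F(\mathbf w)\triangleq\tfrac12\epsilon_0\|\mathbf w\|^2+\sum_{i\in\mathcal P}\big(\psi(\Phi_i^t\mathbf w)-\mathbf w^t\ff_i(x_i)\big)
\end{equation}
over $\mathcal R\triangleq\{\mathbf w:\|\Phi_i^t\mathbf w\|_\infty\le K+1\text{ for all }i\in\mathcal J\}$. Put $\hat\bet_i\triangleq\Phi_i^t\hat\bth$ and $\bde_i\triangleq\bet_i-\hat\bet_i$. We show in Part~A of the Appendix that, with probability $1-O(n^{-2})$,
\begin{align}
\sum_{i\in\mathcal J}\|\bde_i\|^2&=O(n\ell\log n),\label{eq:l2}\\
\sum_{i\in\mathcal J}\|\bde_i\|^4&=O\big(n\ell^2\log^2n\,(1+n\ell^3\log^2n)\big).\label{eq:l4}
\end{align}

\subsubsection{Donor samples}
Put each element of $\mathcal J\setminus\mathcal P$ in a private set $\mathcal D$ independently with probability $\alpha$. Obtain $\bx'$ from $\bx$ by replacing each $x_i$ with $i\in\mathcal D$ by a fresh draw from $p_{\hat\bet_i}$. Given $\mathcal P$ and the samples in it, the other entries of $\bX'$ are independent. Those in $\mathcal J\setminus\mathcal P$ have pmf $(1-\alpha)p_i+\alpha p_{\hat\bet_i}$, whose $\chi^2$ divergence from $p_i$ is $O(\alpha^2\|\bde_i\|^2)$. Under this conditioning, therefore,
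\begin{equation}\label{eq:fake}
\TV(\text{law of }\bX',\text{ law of }\bX)=O\Big(\alpha\Big(\sum_{i\in\mathcal J}\|\bde_i\|^2\Big)^{1/2}\Big).
\end{equation}

The removed samples are now available for another use. Set
\[
\sigma\triangleq\log n,\qquad\alpha\triangleq\ell\log^4n,\qquad\Xi\triangleq\frac{\alpha}{4\sigma^2}\,\Sigma ,
\]
and assume $d\le n^{2/3}/\log^6n$, so that $\alpha\le n^{-1/3}$. Part~B of the Appendix gives a randomized map from $(x_i,\hat\bet_i)$ to a vector $\bxi_i\in\mathbb R^{q-1}$ such that, when $x_i$ is drawn from $p_i$,
\begin{equation}\label{eq:gauss}
\Hel^2\big(\text{law of }\bxi_i,\ \mathcal N(\bet_i,\sigma^2\mathrm I)\big)=O(\|\bde_i\|^4+n^{-3}).
\end{equation}
Apply it to every $i\in\mathcal D$, and draw $\bxi_0$ from $\mathcal N(\mathbf 0,\sigma^2\mathrm I)$ in $\mathbb R^d$. If $\Sigma_{\mathcal D}\succeq\sigma^2\Xi$, let
\begin{equation}\label{eq:res}
\br\leftarrow\Sigma_{\mathcal D}^{-1}\Big(\sqrt{\epsilon_0}\,\bxi_0+\sum_{i\in\mathcal D}\Phi_i\bxi_i\Big)+\mathbf n,
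\end{equation}
where $\mathbf n$ is drawn independently from $\mathcal N(\mathbf 0,\Xi^{-1}-\sigma^2\Sigma_{\mathcal D}^{-1})$. Otherwise let $\br\leftarrow\mathbf 0$.

\begin{property}[Cost of the reservoir]\label{pr:fill}
If $d\le n^{2/3}/\log^6n$ then, for every $\bth\in\mathcal T$, the law of $(\bx',\br)$ is within total variation $O(d^{3/2}\log^8n/n)$ of $P_{\bth}\times\mathcal N(\bth,\Xi^{-1})$.
\end{property}
\begin{IEEEproof}
Here $n\ell^3\log^2n\le1$, so the last factor in~\eqref{eq:l4} can be dropped. At a cost of $O(n^{-2})$ we may assume that the pilot satisfies~\eqref{eq:l2} and~\eqref{eq:l4}. We make three substitutions.

First, replace each $\bxi_i$, $i\in\mathcal D$, by an independent $\mathcal N(\bet_i,\sigma^2\mathrm I)$ vector, and shift the mean of $\bxi_0$ to $\sqrt{\epsilon_0}\,\bth$. The shift costs $O(1/n)$. Given the pilot and $\mathcal D$, the original $\bxi_i$ are independent of each other and of $\bx'$, because they come from samples which were discarded. By~\eqref{eq:gauss} and Jensen's inequality over $\mathcal D$, the replacement costs
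\[
O\Big(\big(\alpha\textstyle\sum_{i\in\mathcal J}\|\bde_i\|^4+n^{-2}\big)^{1/2}\Big)=O\big((n\ell^3\log^6n)^{1/2}\big).
\]

After this substitution, and given the pilot, $\mathcal D$ and $\bx'$, the first term in~\eqref{eq:res} has law $\mathcal N(\bth,\sigma^2\Sigma_{\mathcal D}^{-1})$. Hence $\br$ has conditional law $\mathcal N(\bth,\Xi^{-1})$ whenever $\Sigma_{\mathcal D}\succeq\sigma^2\Xi=\alpha\Sigma/4$. This condition fails with negligible probability, by~\eqref{eq:chernoff} with $\mu=\alpha/2$. So, secondly, we may replace $\br$ by a vector with this law which is independent of everything else.

The reservoir now carries no information about $\mathcal D$, and so we may use~\eqref{eq:fake} to replace $\bx'$ by $\bx$. By~\eqref{eq:l2} this costs $O((n\ell^3\log^9n)^{1/2})$. Since $n\ell^3=d^3\log^6n/n^2$, the three costs add up as claimed.
\end{IEEEproof}

\subsection{Asymptotically optimum encoding algorithm}
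\label{sec:alg}
The decoder knows neither the host nor the reservoir, and so it cannot reproduce the probabilities used by the encoder. It will read the message as a hash value instead. Let $Q$ be a pmf on a finite set, let $g$ map that set to $\{0,1\}^{k_0}$, and let $m$ be a uniform $k_0$-bit message. To \textit{embed $m$ in $Q$ through $g$}, the encoder draws $m'$ with law $g(Q)$, maximally coupled to $m$, and then draws $y$ from $Q$ conditioned on $g(y)=m'$.

\begin{property}[Embedding by hashing]\label{pr:hash}
For every $g$, the output has law $Q$ and $\Pr\{g(y)\ne m\}=\TV(g(Q),\mathrm{uniform})$. If $g$ is drawn from a two-universal family, the average of this probability is at most
\[
Q\{y:-\log Q(y)<k_0+4\log n\}+n^{-2}.
\]
\end{property}
\begin{IEEEproof}
The first claim is immediate. The second is the leftover hash lemma~\cite{HILL}. Let $Q'$ be $Q$ with the displayed set removed. By the Cauchy--Schwarz inequality and two-universality, the mean $\ell_1$ distance from $g(Q')$ to the uniform measure of equal mass is at most $(2^{k_0}\sum_yQ'(y)^2)^{1/2}\le n^{-2}$.
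\end{IEEEproof}

Fix $\varepsilon>0$ and let $b=\lceil A\log n\rceil$, where $A$ is a sufficiently large constant. The seed consists of a uniformly random ordering of the positions, which is cut into $\lfloor n/b\rfloor$ blocks of length $b$, and of an independent two-universal hash function for each block. The fewer than $b$ leftover positions are not resampled. The message is padded with random bits and divided into pieces of $k_0=\lceil k/\lfloor n/b\rfloor\rceil$ bits.

The encoder computes $(\bx',\br)$ as in Section~\ref{sec:fill}, and then treats the blocks in order:
\begin{enumerate}
\item Enumeration step: it computes the pmf $Q$ of the block that would result from resampling stages at the successive active positions of the block, starting from $\bx'$ and the current reservoir. There are at most $q^b=n^{O(1)}$ outcomes.
\item Embedding step: it embeds the next piece of the message in $Q$ through the hash function of the block.
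\item Adaptation step: it updates the reservoir as those stages would have done for the chosen outcome.
\end{enumerate}
The decoder hashes each block of $\by$. It does not need the model.

\begin{theorem}\label{th:main}
Fix $q,K,s,\beta$ and $\varepsilon>0$. For every model with $d\le n^{2/3}/\log^6n$ and every $k\le n\log q$, this system runs in polynomial time, has a public seed, and satisfies
\[
\Delta=O\Big(\frac{d^{3/2}\log^8n}{n}\Big).
\]
For every $\bth\in\mathcal T$ its mean distortion is $D_{\bth}+o(n)$. If $k\le C_{\bth}-\varepsilon n$, then $P_e(\bth)=O(d^{3/2}\log^8n/n)$.
\end{theorem}
\begin{IEEEproof}
Suppose first that $(\bx',\br)$ has exactly the product law in Property~\ref{pr:fill}. Each block uses fresh message bits. By Property~\ref{pr:hash}, for every value of the seed the signal and the reservoir evolve as under plain resampling stages. By Property~\ref{pr:inv}, $\bY$ has law $P_{\bth}$.

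Fix the ordering and consider the stage at $i\in\mathcal J$. By the \textit{past} we mean the initial reservoir and the inputs and outputs of earlier stages. The current reservoir is determined by the past, while $X'_i$ is independent of the past. From~\eqref{eq:lev},
\[
\|\Phi_i^t\Xi^{-1}\Phi_i\|\le4\sigma^2\ell/\alpha=4/\log^2n .
\]
The current reservoir has law $\mathcal N(\bth,\Xi^{-1})$, so the event $\mathcal G_i=\{\|\Phi_i^t(\br-\bth)\|\le(\log n)^{-1/4}\}$ fails with negligible probability. On $\mathcal G_i$ the exponent in~\eqref{eq:ptilde} is $\bth^t\ff_i(v)+o(1)$ for every value of $x_i'$. Thus, on $\mathcal G_i$ and given the past, the pair $(X'_i,Y_i)$ has law $\Gamma(p_i)+o(1)$. Its mean distortion is $D_i+o(1)$, and $-\log\Gamma(\tilde p)(Y_i|X'_i)$ is a bounded variable with mean $H_i+o(1)$. Only $o(n)$ positions are skipped, so $\E\{s(\bX',\bY)\}=D_{\bth}+o(n)$.

The value of $-\log Q$ at the output of a block is the sum of these variables over its active positions. Replace the $i$-th one by $H_i$ when $\mathcal G_i$ fails. For large $A$, Azuma's inequality shows that the sum is at least $\sum H_i-\varepsilon b/4$, except with probability $n^{-2}$. Hoeffding's inequality for sampling without replacement, applied to the random ordering, shows that $\sum H_i\ge b(C_{\bth}/n-\varepsilon/4)$, again except with probability $n^{-2}$. If $k\le C_{\bth}-\varepsilon n$, then $k_0\le b(C_{\bth}/n-\varepsilon+o(1))$. Hence $-\log Q\ge k_0+4\log n$ with probability $1-O(n^{-2})$. As $Q$ is independent of the hash function of its own block, Property~\ref{pr:hash} and a union bound give a total error probability of $O(1/n)$.

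Now return to the actual law of $(\bx',\br)$, which is independent of the message and the seed. Every probability above changes by at most the bound in Property~\ref{pr:fill}. This bound is $O(1/\log n)$, so the mean distortion changes by $o(n)$. Finally, $\bx$ and $\bx'$ differ on average in at most $\alpha n=o(n)$ positions.

As for complexity, the matrices which are inverted have eigenvalues between $n^{-O(1)}$ and $n^{O(1)}$. The pilot minimizes a strongly convex function over an explicit polyhedron, and $\Gamma$ is given by a convex program of fixed size. The reservoir is always its initial value plus at most $2n$ vectors $\pm\Xi^{-1}\ff_i(v)$, so rounding errors only accumulate additively, and $\Gamma$ is Lipschitz on the pmfs which arise on the events $\mathcal G_i$. An implementation may simply copy the sample when $\tilde p$ is not of the form $p_{\bet}$ with $\|\bet\|_\infty\le K+1$, as this requires $\mathcal G_i$ to fail. Working with $n$ bits of precision therefore preserves all the bounds.
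\end{IEEEproof}

\subsection{Short messages}
When $k\le d$ the reservoir is not worth its cost, and the donor positions can carry the message themselves.

\begin{theorem}\label{th:short}
Fix $q$ and $K$. There is a polynomial-time system with a public seed which, for every model and every $1\le k\le n$, has negligible $P_e$ and $\Delta=O(k\sqrt d\,\log^4n/n)$.
\end{theorem}
\begin{IEEEproof}
Let $b=\lfloor n/k\rfloor$ and $\alpha=\log^2n/b$. If $\alpha>1/2$ the bound is trivial, and the encoder overwrites $k$ samples with the message. Otherwise the output will be distributed as the signal $\bx'$ of Section~\ref{sec:fill}, for this value of $\alpha$. When $d>n/\log^4n$ we take $\mathcal J=\{1,\ldots,n\}$, $\mathcal P=\emptyset$ and $\hat\bet_i=\mathbf 0$. In either case $\sum_{i\in\mathcal J}\|\bde_i\|^2=O(d\log^4n)$ with probability $1-O(n^{-2})$, and~\eqref{eq:fake} gives the bound on $\Delta$.

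The seed selects $k$ disjoint random blocks of length $b\ge2\log^2n$. Except with negligible probability, each has at least $b/4$ positions in $\mathcal J\setminus\mathcal P$. Let $Q$ be the law of a block of $\bx'$ given $\bx$ and the pilot, and let $g$ be the parity of the number of symbols $v_1$ in the block. Each of those positions flips the parity independently, with probability between $c\alpha$ and $1/2$. The bias of $g(Q)$ is thus at most $(1-2c\alpha)^{b/4}$, which is negligible. We embed one bit in each block by Property~\ref{pr:hash}. Sampling a product law conditioned on a parity only requires a two-state recursion.
\end{IEEEproof}

\subsection{Hosts with memory}
Theorem~\ref{th:main} holds uniformly over all models, so it may be applied to a model which is computed from a part of the host. We combine this with the conditioning on a sublattice used by Filler and Fridrich~\cite{FF}.

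\begin{corollary}\label{co:mrf}
Let $P_{\bth}(\bx)\propto\exp(\bth^t\sum_{\mathcal A}\bh_{\mathcal A}(\bx_{\mathcal A}))$, where the index sets $\mathcal A$ have size at most $K$ and each index lies in at most $K$ of them. Assume that the maps $\bh_{\mathcal A}$ are known and have rational entries of magnitude at most $K$, and that $\|\bth\|\le n^K$ and $|\bth^t\bh_{\mathcal A}|\le K$. Fix $D>0$. If $d\le n^{2/3}/\log^7n$, there is a polynomial-time system with a public seed, payload at least $cn$ and mean distortion at most $Dn$, for which $\Delta+P_e=O(d^{3/2}\log^8n/n)$.
\end{corollary}
\begin{IEEEproof}
Greedily choose $n'\ge n/K^2$ positions, no two of which share a set $\mathcal A$, and leave the others untouched. Given the untouched samples, the chosen ones follow a model~\eqref{eq:model} with a larger constant $K$, whose features the encoder can compute. Apply Theorem~\ref{th:main} to it with $\beta=2\log q/D$. Comparing $\Gamma(p_i)$ with the identity coupling gives $\beta D_i\le H_i\le\log q$, so $D_i\le D/2$. Positivity and continuity of $\Gamma$ give $H_i\ge c$. These bounds are uniform in the untouched samples, so we may average over them.
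\end{IEEEproof}

\section{Detectability and Encoder Complexity}
\label{sec:limits}
Perfect universal steganography of i.i.d.\ hosts requires preserving the histogram. We first derive a quantitative counterpart of this fact, valid for every encoder. We then choose features for which approximate preservation is impossible, or is possible but computationally hard. The impossibility results use $\mathcal V=\{0,1\}$ and $\bh(\bx)=\Phi\bx$, for a $d\times n$ matrix $\Phi$ of zeros and ones.

\subsection{A chi-square warden}
Suppose that $\Phi$ has at most $N$ ones in each column and at most $L$ in each row, with $N\ge1$ and $L\ge\log^2n$. Let $\tau^2\triangleq1/(2NL)$. We draw the parameter and the host together, with joint density proportional to
\begin{equation}\label{eq:joint}
\exp\Big(\bth^t\Phi\bx-\frac{\|\bth\|^2}{2\tau^2}\Big).
\end{equation}
This is the Hubbard--Stratonovich coupling of statistical physics. Given $\bth$, the host has law $P_{\bth}$. On the other hand, completing the square shows that
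\begin{equation}\label{eq:post}
\bth=\tau^2\Phi\bX+\tau\bZ,\qquad\Pr\{\bX=\bx\}\propto e^{\tau^2\|\Phi\bx\|^2/2},
\end{equation}
with $\bZ\sim\mathcal N(\mathbf 0,\mathrm I)$ independent of $\bX$. The entries of $\tau^2\Phi^t\Phi\bX$ lie in $[0,1/2]$, those of $\tau\Phi^t\bZ$ have variance at most $1/(2L)$, and $\|\bth\|\le\sqrt d+\|\bZ\|$. Therefore $\bth\in\mathcal T$ except with negligible probability.

\begin{property}[The statistics must be nearly preserved]\label{pr:warden}
Run any stegosystem on the host in~\eqref{eq:post}, and let $\nu\triangleq\tau^2\|\Phi(\bX-\bY)\|^2$. Then
\begin{align}
\Delta&\ge c\,\E\{\min(1,\nu/\sqrt d)\}-\text{negligible},\label{eq:weak}\\
\Delta&\ge\Pr\{\nu\ge\sqrt d\log n\}-o(1).\label{eq:strong}
\end{align}
\end{property}
\begin{IEEEproof}
The warden compares $T(\by)\triangleq\|\bth-\tau^2\Phi\by\|^2/\tau^2$ with a threshold. We have $T(\bX)=\|\bZ\|^2$ and $T(\bY)=\|\bZ+\tau\Phi(\bX-\bY)\|^2$. The encoder sees $\bth$ only through $\bX$, so $\bZ$ is independent of $(\bX,\bY)$. Thus $T(\bX)$ is a $\chi^2_d$ variable, whereas, given $(\bX,\bY)$, $T(\bY)$ is a noncentral $\chi_d^2(\nu)$ variable. For each $\bth\in\mathcal T$ the advantage of the test is at most $\Delta$. Its average over $\bth$ exceeds $\Delta$ by at most a negligible amount.

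With threshold $d$ we obtain~\eqref{eq:weak} from the following inequality, proved in Part~C of the Appendix:
\begin{equation}\label{eq:ncx}
\Pr\{\chi_d^2(\nu)>d\}-\Pr\{\chi^2_d>d\}\ge c\min(1,\nu/\sqrt d).
\end{equation}
With threshold $d+\frac12\sqrt d\log n$ we obtain~\eqref{eq:strong} from Chebyshev's inequality, since $\chi^2_d(\nu)$ has mean $d+\nu$ and variance $2d+4\nu$.
\end{IEEEproof}

A reliable encoder must also change the host. Let $j_0\triangleq\lceil k/(2\log(n+1))\rceil$. At most $(n+1)^{j_0-1}\le2^{k/2}$ signals differ from $\bX$ in fewer than $j_0$ positions. Given $\bX$ and the seed, in which we include any randomness of the decoder, these signals decode to at most $2^{k/2}$ messages. The true message is independent and uniform, so
\begin{equation}\label{eq:count}
\Pr\{\omega(\bX-\bY)\ge j_0\}\ge1-P_e-2^{-k/2}-\text{negligible}.
\end{equation}

\subsection{Encoders of unrestricted complexity}
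\begin{theorem}\label{th:unbounded}
(a) Fix $q,K$ and $\varepsilon>0$, and let $d=o(n/\log n)$. For every model and payload $k$ there is a system with a public seed such that $\Delta=O(1/n)$, and $P_e(\bth)=O(1/n)$ whenever $k\le H(P_{\bth})-\varepsilon n$. If the features are integers then $\Delta=0$.

(b) For every fixed $\delta\in(0,1/2)$ there is a constant $A$ such that, if $An/\log n\le d\le n$, some binary model of dimension $d$ forces $\Delta+P_e\ge1-o(1)$ on every system with $k\ge n^{1/2+\delta}$.
\end{theorem}
\begin{IEEEproof}
(a) Round each entry of $\bh(\bx)$ down to a multiple of $n^{-K-2}$. This divides $\mathcal V^n$ into $M=2^{O(d\log n)}=2^{o(n)}$ cells. Within a cell, $P_{\bth}$ varies by a factor of at most $e^{1/n}$, and it is constant if the features are integers. Let $Q$ be uniform on the cell of the host, and embed the message in $Q$ through a two-universal hash function. The claims about $\Delta$ follow.

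With probability $1-O(1/n)$, the cell of $\bX$ has probability at least $1/(nM)$, and $-\log P_{\bth}(\bX)\ge H(P_{\bth})-\varepsilon n/2$ by Chebyshev's inequality. The logarithm of the size of the cell is then at least $H(P_{\bth})-\varepsilon n/2-o(n)\ge k+4\log n$, and Property~\ref{pr:hash} applies.

(b) Let $L=\lfloor n^{\delta/4}\rfloor$. By the coin-weighing theorem of Erd\H{o}s and R\'enyi~\cite{ER}, some zero-one matrix with $L$ columns and $O(L/\log L)$ rows is injective on $\{0,1\}^L$. Let $\Phi$ be block diagonal with $\lceil n/L\rceil$ copies of it, deleting surplus columns. It has $O(n/\log n)$ rows, and we add null rows to reach $d$. We may take $N=L$.

Every block in which $\bX$ and $\bY$ differ contributes at least one to $\|\Phi(\bX-\bY)\|^2$. Hence $\nu\ge\omega(\bX-\bY)/(2L^3)$, which exceeds $\sqrt d\log n$ when $\omega(\bX-\bY)\ge j_0$. Now combine~\eqref{eq:strong} and~\eqref{eq:count}.
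\end{IEEEproof}

\subsection{Polynomial-time encoders}
A matrix with far fewer rows cannot be injective, but it can look injective to an efficient algorithm.

\begin{assumption}\label{as:sis}
For every fixed $a\in(0,1)$, no probabilistic polynomial-time algorithm, given a uniformly random $\Lambda\in\{0,1\}^{\lfloor n^a\rfloor\times n}$, finds with nonnegligible probability a nonzero $\bz\in\{-1,0,1\}^n$ such that $\Lambda\bz=\mathbf 0$ over the integers.
\end{assumption}

This follows from the usual short integer solution (SIS) assumption. Take a uniformly random matrix modulo $2^t$ with $\lfloor n^a/t\rfloor$ rows, where $2^t$ is a sufficiently large polynomial in $n$. Stack its $t$ bit planes, and complete them with random rows to form $\Lambda$. Any $\bz$ as above is then a solution of norm at most $\sqrt n$ to the modular system. Finding such solutions is at least as hard as approximating the shortest independent vectors problem, in the worst case, to within a polynomial factor~\cite{Ajtai,MR}.

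Fix $0<\delta<\gamma\le1$, and set
\[
d=\lfloor n^\gamma\rfloor,\qquad\lambda=\lfloor n^{\delta/4}\rfloor,\qquad w=\lceil\log^2n\rceil,\qquad B=\lfloor d/(w\lambda)\rfloor .
\]
Draw $\Lambda\in\{0,1\}^{\lambda\times n}$ uniformly. Draw also $w$ independent partitionings of the positions, each of which assigns every position independently to one of $B$ equally likely \textit{buckets}. For each of the $wB$ buckets, take a copy of $\Lambda$ and set to zero the columns outside the bucket. Stack these copies and add null rows to obtain a $d\times n$ matrix $\Phi$. We call the result the \textit{bucket model}.

\begin{theorem}\label{th:hard}
Let Assumption~\ref{as:sis} hold. Consider any system with a polynomial-time encoder and payload $k\ge4$, allowing a secret key and an unrestricted decoder, and put
\[
\kappa\triangleq n^{-\delta}\,\frac{\sqrt d\,\min(k,d)}{n}.
\]
Except with negligible probability over the bucket model, the following hold. If $P_e\le1/2$, then $\Delta\ge c\min(1,\kappa)$. If $\kappa\ge1$, then $\Delta+P_e\ge1-o(1)$.
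\end{theorem}
\begin{IEEEproof}
We start with two properties of the buckets. Since $n/B\ge\lambda$, the Chernoff bound shows that all buckets have size at most $L\triangleq2n/B$, except with negligible probability. Property~\ref{pr:warden} then applies with this $L$ and with $N=w\lambda$.

Next, take a set of $j\le B/16$ positions. If it meets at most $j/2$ buckets of one partitioning, then at least $j/2$ of its elements fall in a bucket occupied by an earlier element. This has probability at most $2^j(j/B)^{j/2}\le2^{-j}$. The probability that some such set does so in all $w$ partitionings is at most $\sum_{j\ge1}n^j2^{-jw}$, which is negligible. So we may assume that every set of $j$ positions meets at least $\frac12\min(j,\lfloor B/16\rfloor)$ buckets.

The host in~\eqref{eq:post} can be sampled in polynomial time. The conditional log-odds of one bit are affine in the other bits, with coefficients $\tau^2(\Phi^t\Phi)_{ij}$ whose row and column sums are at most $1/2$. Changing one bit therefore changes the conditional probabilities of the others by at most $1/8$ in total. By path coupling~\cite{LP}, an update at a random site contracts the expected Hamming distance between two copies by the factor $1-7/(8n)$. Hence $n^2$ updates give a sample with negligible error.

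Let $\bz=\bX-\bY$. Call a bucket \textit{silent} if the vector $\bz'$, obtained from $\bz$ by zeroing the entries outside the bucket, is nonzero and satisfies $\Lambda\bz'=\mathbf 0$. Given $\Lambda$, an algorithm can draw the buckets, the host, the key and the message, run the encoder, and examine all buckets. A silent bucket would solve the problem in Assumption~\ref{as:sis}, so its probability is negligible. By Markov's inequality, this remains true conditionally on the model, except for a set of models of negligible probability.

Fix a model which satisfies all of the above. If no bucket is silent, every bucket met by the support of $\bz$ contributes at least one to $\|\Phi\bz\|^2$. If moreover $\omega(\bz)\ge j_0$, then
\[
\frac{\nu}{\sqrt d}\ge\frac{\min(j_0,\lfloor B/16\rfloor)}{4w\lambda L\sqrt d}\ge\frac{c}{(w\lambda)^3}\,\frac{\sqrt d\,\min(k,d)}{n}\ge\kappa\log n .
\]
Here we have used $j_0\ge k/w$, $B\ge d/(2w\lambda)$ and $\lambda^3\le n^{3\delta/4}$. By~\eqref{eq:count}, this event has probability at least $1-P_e-2^{-k/2}$, less a negligible amount.

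If $P_e\le1/2$ the probability is at least $1/5$, and~\eqref{eq:weak} gives the first claim, because $\kappa\ge n^{-2}$. If $\kappa\ge1$ then $k\ge\sqrt n$, and~\eqref{eq:strong} gives the second.
\end{IEEEproof}

The warden in this proof only evaluates a quadratic function of $\bth$ and $\by$. Restricting a warden who knows $\bth$ to polynomial time therefore does not help the encoder.

\subsection{Considerations on the achievable payload}
Take $\beta=0$ in Theorem~\ref{th:main}, and recall that $H(P_{\bth})\ge cn$ on $\mathcal T$. Together with Theorem~\ref{th:short}, this gives polynomial-time systems with vanishing error and
\[
\Delta=O\Big(\frac{\sqrt d\,\min(k,d)\log^9n}{n}\Big)
\]
for all $d\le n$ and all $k$ up to a constant multiple of $n$. (When $k>d>n^{2/3}/\log^6n$ the bound is trivial.) Theorem~\ref{th:hard} matches this up to arbitrarily small powers of $n$.

Define the \textit{payload exponent} at $\gamma$ as the supremum of those $a$ for which $\lfloor n^a\rfloor$ bits can be carried with $\Delta+P_e\to0$, uniformly over binary models of dimension $\lfloor n^\gamma\rfloor$.

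\begin{corollary}\label{co:jump}
For unrestricted encoders the payload exponent is $1$ for all $0<\gamma<1$. For polynomial-time encoders it is $1$ when $0<\gamma<2/3$. When $2/3<\gamma<1$ it is at least $1-\gamma/2$, with equality under Assumption~\ref{as:sis}.
\end{corollary}
\begin{IEEEproof}
The lower bounds are Theorems~\ref{th:unbounded}(a),~\ref{th:main} and~\ref{th:short}, respectively. If $\gamma>2/3$ and $a>1-\gamma/2$, then $\gamma/2+\min(a,\gamma)>1$. So $\kappa\ge1$ in Theorem~\ref{th:hard} for small enough $\delta$.
\end{IEEEproof}

Under the assumption, the exponent thus jumps from $1$ to $2/3$ at $\gamma=2/3$, and then decreases towards the value $1/2$ of the square root law. Our construction explains the jump. The encoder can remove about $n/\sqrt d$ samples unnoticed, and a reservoir requires about $d$ of them. When the first number is the larger, the whole host can be rewritten.

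The bucket models have integer features. For $\gamma<1$ they therefore admit \textit{perfect} universal steganography arbitrarily close to the entropy rate, by Theorem~\ref{th:unbounded}(a). Also, every model can be compressed in polynomial time with redundancy $O(d\log n)$ by a two-part code~\cite{Rissanen}: maximize the concave log-likelihood over $\mathcal T$, send the rounded maximizer, and apply arithmetic coding. For $2/3<\gamma<1$ the obstacle in Theorem~\ref{th:hard} is consequently a computational one, and it has no counterpart in compression.

\section{Concluding Remarks}
\label{sec:concl}
For the log-linear sources of Section~\ref{sec:prelim} with $d\le n^{2/3}/\log^6n$ unknown parameters, a single host suffices to approach the capacity of the known source in polynomial time and with vanishing detectability. In this range the practical duality exhibited in~\cite{BH} extends well beyond histograms. Under the SIS assumption it fails in the worst case for $d=n^\gamma$ with $2/3<\gamma<1$.

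The hardness result concerns the worst model of each dimension. Models with special structure can be easier, as permutation coding within disjoint classes of samples shows, and it would be useful to know which of the large feature sets used in practice are of this kind. The logarithmic factors at the threshold remain to be determined. The degree of the polynomial in Theorem~\ref{th:main} grows as the gap to capacity shrinks, so a practical encoder would need a faster replacement for the enumeration step.

\appendix
\subsection{The pilot estimate}
We prove~\eqref{eq:l2} and~\eqref{eq:l4}. Write $\|\mathbf w\|_\Sigma^2=\mathbf w^t\Sigma\mathbf w$. By~\eqref{eq:chernoff}, $\Sigma_{\mathcal P}\succeq\Sigma/4$ except with negligible probability, and we condition on such a set $\mathcal P$. The function in~\eqref{eq:F} then satisfies $c\Sigma\preceq\nabla^2F\preceq\Sigma$ throughout $\mathcal R$. Define
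\[
\Omega\triangleq\nabla^2F(\bth),\qquad\boldsymbol\zeta\triangleq\sum_{j\in\mathcal P}\Phi_j\big(\mathbf e(X_j)-\nabla\psi(\bet_j)\big),\qquad\bth^\circ\triangleq\bth+\Omega^{-1}\boldsymbol\zeta,
\]
and let $\mathbf a_i\triangleq\Phi_i^t\Omega^{-1}\boldsymbol\zeta$.

For a column $\ff$ of $\Phi_i$ with $i\in\mathcal J$, the entry $\ff^t\Omega^{-1}\boldsymbol\zeta$ is a sum of independent centered variables. By~\eqref{eq:lev}, their squared ranges add up to $O(\ff^t\Omega^{-1}\Sigma\Omega^{-1}\ff)=O(\ff^t\Sigma^{-1}\ff)=O(\ell)$. Hoeffding's inequality and a union bound give, with probability $1-O(n^{-2})$,
\begin{equation}\label{eq:lin}
\max_{i\in\mathcal J}\|\mathbf a_i\|^2=O(\ell\log n)=o(1).
\end{equation}
In particular $\bth^\circ\in\mathcal R$.

Since $\nabla F(\bth)=\epsilon_0\bth-\boldsymbol\zeta$, a Taylor expansion of $\nabla\psi$ gives
\[
\nabla F(\bth^\circ)=\epsilon_0\bth+\sum_{j\in\mathcal P}\Phi_j\mathbf g_j,\qquad\|\mathbf g_j\|=O(\|\mathbf a_j\|^2).
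\]
As $\sum_{j\in\mathcal P}\Phi_j\Phi_j^t\preceq\Sigma$ and $\epsilon_0\mathrm I\preceq\Sigma$, it follows that
\[
\|\Sigma^{-1/2}\nabla F(\bth^\circ)\|^2\le2\epsilon_0\|\bth\|^2+2\sum_{j\in\mathcal P}\|\mathbf g_j\|^2=O(n\ell^2\log^2n).
\]
By strong convexity on $\mathcal R$,
\[
0\ge F(\hat\bth)-F(\bth^\circ)\ge\nabla F(\bth^\circ)^t(\hat\bth-\bth^\circ)+c\,\|\hat\bth-\bth^\circ\|_\Sigma^2 .
\]
The Cauchy--Schwarz inequality now yields $S\triangleq\|\hat\bth-\bth^\circ\|_\Sigma^2=O(n\ell^2\log^2n)$.

Let $\mathbf b_i\triangleq\Phi_i^t(\hat\bth-\bth^\circ)$. Then $\sum_{i\in\mathcal J}\|\mathbf b_i\|^2\le S$, and $\|\mathbf b_i\|^2\le\ell S$ by~\eqref{eq:lev}. Hence $\sum_{i\in\mathcal J}\|\mathbf b_i\|^4\le\ell S^2$. Since $\bde_i=-\mathbf a_i-\mathbf b_i$ and $\ell\log n\le1$, these bounds and~\eqref{eq:lin} give~\eqref{eq:l2} and~\eqref{eq:l4}.

\subsection{Converting a sample into a Gaussian vector}
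We prove~\eqref{eq:gauss}, omitting the index $i$. Let
\[
\mathbf t(v)\triangleq\big(\nabla^2\psi(\hat\bet)\big)^{-1}\big(\mathbf e(v)-\nabla\psi(\hat\bet)\big),
\]
whose norm is at most a constant $U$. Let $a(\bz,v)=\bz^t\mathbf t(v)/\sigma$ when $\|\bz\|\le\sigma/(2U)$, and $a(\bz,v)=0$ otherwise. This function is odd in $\bz$, and $|a|\le1/2$. Draw $\bZ\sim\mathcal N(\mathbf 0,\mathrm I)$ in $\mathbb R^{q-1}$. Output $\bxi=\hat\bet+\sigma\bZ$ with probability $(1+a(\bZ,x))/2$, and $\bxi=\hat\bet-\sigma\bZ$ otherwise.

When $x$ has pmf $p_{\bet}$, the density of $(\bxi-\hat\bet)/\sigma$ with respect to the standard Gaussian law is $1+\bar a(\bz)$. Here $\bar a$ is $a$ with $\mathbf t(v)$ replaced by its mean
\[
\bar{\mathbf t}=\big(\nabla^2\psi(\hat\bet)\big)^{-1}\big(\nabla\psi(\bet)-\nabla\psi(\hat\bet)\big)=\bde+O(\|\bde\|^2).
\]
The target density is $G(\bz)=\exp(\bz^t\mathbf m-\|\mathbf m\|^2/2)$, where $\mathbf m=\bde/\sigma$ has norm at most one. Because $1+\bar a\ge1/2$, the squared Hellinger distance is at most $2\,\E\{(G-1-\bar a)^2\}$.

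Now $G-1-\bar a$ is the sum of three terms. The term $G-1-\bZ^t\mathbf m$ has mean square $e^{\|\mathbf m\|^2}-1-\|\mathbf m\|^2\le\|\mathbf m\|^4$. The term $\bZ^t(\bde-\bar{\mathbf t})/\sigma$ has mean square $O(\|\bde\|^4)$. The term $\bZ^t\bar{\mathbf t}/\sigma-\bar a$ vanishes unless $\|\bZ\|>\log n/(2U)$, so its mean square is negligible. This proves~\eqref{eq:gauss}.

\subsection{The noncentral chi-square inequality}
We prove~\eqref{eq:ncx}. A $\chi_d^2(\nu)$ variable is distributed as $\chi^2_{d+2W}$, where $W$ is Poisson with mean $\nu/2$. Integration by parts gives
\[
\Pr\{\chi^2_{d+2j+2}>d\}-\Pr\{\chi^2_{d+2j}>d\}=\frac{(d/2)^{d/2+j}\,e^{-d/2}}{(d/2+j)!},
\]
where the factorial is understood through the gamma function. This is always positive, and by Stirling's formula it is at least $c/\sqrt d$ for $0\le j\le\sqrt d$. The left-hand side of~\eqref{eq:ncx} is therefore at least $c\,\E\{\min(1,W/\sqrt d)\}$. Finally,
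\[
\E\{\min(1,W/\sqrt d)\}\ge1-\E\{e^{-W/\sqrt d}\}=1-\exp\Big(-\frac\nu2\big(1-e^{-1/\sqrt d}\big)\Big)\ge1-e^{-\nu/(4\sqrt d)},
\]
which is at least $\frac15\min(1,\nu/\sqrt d)$.

\end{document}
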